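# Cutting Planes and Demands in Packing Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider packing integer programs given by a $\{0,1\}$ matrix, and their demand versions, in which each column is multiplied by a demand no larger than the smallest capacity. Chekuri, Mydlarz and Shepherd showed that demands raise the integrality gap of the natural relaxation by a factor of at most 11.542. They asked whether a similar theorem holds after the unit demand relaxation has been strengthened with cutting planes.

Our main result is a negative answer for relaxations of polynomial size. We give explicit matrices with $n$ columns such that, for every capacity vector, $n$ cutting planes bring the unit demand gap down to 8. With suitable capacities and nearly equal demands, every polynomial-size linear or semidefinite relaxation has gap $\Omega(\log n/\log\log n)$. If the unit demand relaxation may use extra variables, the separation is $\Omega(\log n)$. Under randomized Gap-ETH, it also holds for polynomial time algorithms. When commodities choose among exponentially many implicitly given columns, the algorithmic separation is almost linear in the number of commodities, unless P = NP.

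We also show that the constant 11.542 cannot be lowered below 4, using a restricted collection of profit vectors of the kind their theorem allows. The best constant is exactly $2+2\ln\rho$ for demands within a factor $\rho\le2$ of each other. Finally, the gap for demand flow in a tree is greater than 4.03.

**Keywords:** packing integer program, cutting plane, integrality gap, extended formulation, demand flow.

## 1 Introduction

Let $A$ be a $\{0,1\}$ matrix with $n$ columns. Each row has a nonnegative integer *capacity* $b_i$. Each column has a positive integer *demand* $d_j$ and a *profit* $w_j\ge0$. Write $A[d]$ for $A$ with its $j$th column multiplied by $d_j$. The *demand problem* is

$$\max\{wx:\ A[d]x\le b,\ x\in\{0,1\}^n\},$$

where we require $d_{\max}\le b_{\min}$. The *unit demand problem* has the constraints $Ax\le b$, for an arbitrary integer $b\ge0$. In both cases the *natural LP* allows $x\in[0,1]^n$. A collection $W$ of profit vectors is *closed* if setting a coordinate to zero never leads out of $W$. We write $\log$ for the logarithm to base 2.

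Building on Kolliopoulos and Stein [15], Chekuri, Mydlarz and Shepherd proved the following *transfer theorem* [6, Theorem 3.1]. Suppose that the natural unit demand LP has gap at most $\Gamma$ for every $b$ and every $w$ in a closed collection $W$. Then the natural LP of every demand problem on $A$ with profits in $W$ has gap at most $11.542\,\Gamma$.

This is of little use when $\Gamma$ is large. In that case one would try to repair the unit demand LP by adding valid inequalities. The last question in [6] is whether such a repair carries over to the demand problem, so that the transfer theorem holds with $\Gamma$ the gap of the repaired LP. This question is our main subject.

Some limit on the relaxations is needed, since the integer hull always has gap 1. A *relaxation of size $s$* is a set that contains all feasible $\{0,1\}$ vectors and is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. An LP with $s$ inequalities, including $0\le x\le1$, and any number of extra variables is the special case of diagonal matrices. A relaxation may depend on $A,b,d$ in any way, but not on $w$. Its *gap* is the supremum over $w\ge0$ of the ratio between its optimum and the integer optimum.

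**Earlier work:** We review what is known in three directions.

(1) *Transfer of gaps:* The transfer theorem extends to nonnegative matrices [6, Theorem 3.7]. This does not settle the question, because it needs one matrix that is good for all right hand sides, whereas cutting planes depend on $b$. For covering problems, Chakrabarty, Grant and Könemann [3] relate demands to priorities on the columns. Our demands also act as priorities.

(2) *Stronger relaxations:* Rank inequalities and multi-row cuts have been studied for demand flows without the condition $d_{\max}\le b_{\min}$ [5, 14]. There the natural unit demand LP already has a constant gap. We know of no earlier answer to the question above.

(3) *Constants:* The factor 11.542 is still the one quoted in recent work [18]. Examples in [6] give gaps of 2.5 on a line, where $\Gamma=1$, and 3 on a tree. Singh and Wu [20] give a lower bound of 2.699 for the related bipartite demand matching problem. For unit demands on a tree, Harb [13] has improved the upper bound from 4 to $5/2$.

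**Contribution of this paper:** In Sections 2 and 3 we prove the following.

**Theorem 1.1** *For $k\ge2$ and $q\ge1$ there is an explicit $\{0,1\}$ matrix $A_{k,q}$, with $n=kq$ columns and at most $2n^2$ rows, that has the following properties for every fixed $\epsilon\in(0,1]$.*

*(a) Consider unit demands and any integer $b\ge0$. There are at most $32^{k\lceil\log k\rceil}$ valid inequalities whose addition to the natural LP gives gap at most 8. With extra variables, there is an LP of size $4^k+O(n^2)$ and gap at most 6. A 6-approximate solution can be found in time $4^k$ times a polynomial.*

*(b) For every $C\ge1$ there are $c>0$ and $q_0$ such that the following holds when $q\ge q_0$ and $k\le\log q$. For some $d,b$ with $d_{\max}\le b_{\min}$ and $d_{\max}\le(1+\epsilon)d_{\min}$, every relaxation of the demand problem of size at most $n^C$ has gap at least $ck$, even for $\{0,1\}$ profits.*

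*(c) Assume randomized Gap-ETH. Let $k=k(q)\le\log q$ be polynomial time computable and tend to infinity. Then no polynomial time algorithm estimates the optimum of the demand problem within a factor $o(k)$, even for $\{0,1\}$ profits and $d_{\max}\le(1+\epsilon)d_{\min}$.*

Take $k=\lfloor\log q/(5\log\log q)\rfloor$. Then at most $n$ cutting planes give a unit demand gap of 8, while every polynomial-size relaxation of a suitable demand problem has gap $\Omega(\log n/\log\log n)$. Thus for polynomial-size relaxations the proposed transfer theorem fails, with any function of $\Gamma$ in place of $11.542\,\Gamma$.

With $k=\lfloor\frac12\log q\rfloor$ and extra variables, the two gaps are at most 6 and $\Omega(\log n)$. Part (c) also rules out, conditionally, exponentially large families of cuts with efficient separation.

The transfer theorem has a version in which each commodity chooses one of several columns, as in path formulations [6, Section 4.3]. In Section 4 we show that the loss in this setting can be almost linear when the columns are given implicitly. In Section 5 we return to the natural LP and bound how far the constants of [6] can be lowered.

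## 2 Unit Demands: Packing Along Chains

In this section we define $A_{k,q}$ and prove Theorem 1.1(a). The columns are the pairs $(i,a)$ with $i\in[k]$ and $a\in[q]$. The columns $(i,1),\dots,(i,q)$, in this order, form *chain $i$*. For a vector $x$, put $X_i(a)=\sum_{t\le a}x_{it}$, and define $Y_i(a)$ from $y$ in the same way.

There is one row for each $i<j$ and each $a,a'\in\{0,\dots,q\}$, not both zero. We denote it by $\langle i,a;j,a'\rangle$. It contains the first $a$ columns of chain $i$ and the first $a'$ columns of chain $j$. Its unit demand constraint is

$$X_i(a)+X_j(a')\le b_{\langle i,a;j,a'\rangle}.$$

Fix $b$. Columns in a row of capacity 0 are zero in the natural LP, and we ignore them. A remaining column is a *head* column if it lies in some row of capacity 1, and a *tail* column otherwise. The tail columns need no cutting planes.

**Lemma 2.1** *Given a solution $x$ of the natural LP, one can find in polynomial time a feasible set with at least half the profit that $x$ earns on the tail columns.*

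**Proof:** Consider the vectors $y\in[0,1]^n$ that are supported on the tail columns and satisfy $Y_i(a)\le\lceil X_i(a)/2\rceil$ for all $i,a$. These constraints have consecutive ones, so they define an integral polytope. It contains half the tail part of $x$. Let $y$ be an optimal vertex.

A row of capacity at most 1 contains no tail column. On a row of capacity $\beta\ge2$, the load of $y$ is an integer less than $\beta/2+2\le\beta+1$. Hence $y$ is feasible. ■

Let $H_i$ be the set of head columns of chain $i$, and let $H=\bigcup_iH_i$. We use three facts.

1. Every solution of the natural LP has $x(H_i)\le1$. Indeed, a row of capacity 1 that contains the last column of $H_i$ contains all of $H_i$.
2. Each head column is feasible by itself.
3. A feasible subset of $H$ stays feasible when a column is replaced by a later head column of the same chain, since no prefix sum increases.

For $w\in\mathbf R^H_+$, let $\alpha(w)$ be the largest profit of a feasible subset of $H$. Call $w$ *monotone* if it is non-increasing along each $H_i$. Define the monotone vector $w^*\ge w$ by

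$$w^*_{ia}=\max\{w_{ia'}:\ a'\ge a,\ (i,a')\in H\}.$$

Facts 1 and 3 give $\alpha(w^*)=\alpha(w)$.

There may be $q^k$ ways to choose a position in each chain, which is too many to treat separately. However, any two positions in one chain are comparable. The next lemma lets us use this to replace many choices by a single average. Its proof is the symmetric game argument behind maximal lotteries in social choice [10].

**Lemma 2.2** *Let $K$ be a compact convex set. Let $\mathcal Z$ be a nonempty family of pairs of vectors $(u,v)$ with $u\in K$. Suppose that $uv'+u'v\ge2\theta$ for all $(u,v),(u',v')\in\mathcal Z$, not necessarily distinct. Then some $\bar u\in K$ satisfies $\bar uv\ge\theta$ for all $(u,v)\in\mathcal Z$.*

**Proof:** By compactness it suffices to treat finitely many pairs $(u_s,v_s)$. Put $M_{st}=u_sv_t$. Every entry of $M+M^T$ is at least $2\theta$. So every probability vector $\mu$ has $\mu^TM\mu\ge\theta$, and hence $\max_s(M\mu)_s\ge\theta$. The minimax theorem gives a probability vector $\lambda$ with $(\lambda^TM)_t\ge\theta$ for all $t$. Take $\bar u=\sum_s\lambda_su_s$. ■

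### 2.1 The cutting planes

Let $K$ be the set of monotone $c\in\mathbf R^H_+$ with $\alpha(c)\le1$. It is closed and convex, and by Fact 2 it lies in $[0,1]^H$. Every $c\in K$ gives a valid inequality $cx\le1$ on the head variables.

Call $x\in\mathbf R^H_+$ *bad* if $x(H_i)\le1$ for all $i$ and $cx>6$ for some $c\in K$. Put $L=\lceil\log k\rceil$ and $R=kL$.

**Lemma 2.3** *There are at most $32^R$ vectors $c\in K$ such that every bad point violates $cx\le1$ for one of them.*

**Proof:** Let $x$ be bad. For $u\in(0,1]$, let $p_i(u)$ be the first column of $H_i$ at which the running sum of $x$ reaches $u$. If there is none, put $p_i(u)=\infty$ and $c(\infty)=0$. For every $c\in K$,

$$cx=\sum_i\int_0^1c(p_i(u))\,du,$$

and the integrands are non-increasing and at most 1.

Write $p_{i\ell}=p_i(2^{-\ell})$. Let $\hat x$ be the vector obtained by placing mass $2^{-\ell}$ on each finite $p_{i\ell}$, for $i\in[k]$ and $\ell\in[L]$. Then

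$$cx-1\ \le\ c\hat x\ \le\ 2cx\qquad\text{for all }c\in K.\tag{1}$$

For the first inequality, bound the integrand above by $c(p_{i\ell})$ on $(2^{-\ell},2^{-\ell+1}]$ and by 1 on $(0,2^{-L}]$, and use $k2^{-L}\le1$. For the second, bound it below by $c(p_{i\ell})$ on $(2^{-\ell-1},2^{-\ell}]$.

A *type* is an array $(g_{i\ell})$ of $R$ nonnegative integers with sum $4R+1$. There are $\binom{5R}{R-1}\le32^R$ types. We say that a vector $c\in K$ and a bad point $x$ *have type $g$* if

$$2^{-\ell}c(p_{i\ell})\ge g_{i\ell}/R\qquad\text{for all }i,\ell.$$

Every bad $x$ has a type together with some $c$. Indeed, if $cx>6$ then $c\hat x>5$ by (1). So the $R$ integers $\lfloor R\,2^{-\ell}c(p_{i\ell})\rfloor$ sum to more than $4R$, and we can decrease them to a type.

Suppose that $(c,x)$ and $(c',x')$ both have type $g$. If $g_{i\ell}>0$, then both $p_{i\ell}$ and $p'_{i\ell}$ are finite. If $p_{i\ell}$ is no later than $p'_{i\ell}$, monotonicity gives

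$$2^{-\ell}c'(p_{i\ell})\ge2^{-\ell}c'(p'_{i\ell})\ge g_{i\ell}/R.$$

Otherwise, by symmetry, $2^{-\ell}c(p'_{i\ell})\ge g_{i\ell}/R$. Summing over $i$ and $\ell$, we obtain

$$c'\hat x+c\hat x'\ge4+1/R.$$

For each type $g$ that occurs, apply Lemma 2.2 to its pairs $(c,\hat x)$. We get one vector $c^g\in K$ with $c^g\hat x>2$ for all of them. By (1), $c^gx>1$ for all of them. ■

Add these inequalities to the natural LP. By Fact 1 and the lemma, the head part of any remaining solution has $cx\le6$ for all $c\in K$. If $\alpha(w)>0$, taking $c=w^*/\alpha(w)$ shows that its head profit is at most $6\alpha(w)$. If $\alpha(w)=0$, its head profit is zero by Fact 2. Its tail profit is at most twice the integer optimum by Lemma 2.1. So the gap is at most 8.

### 2.2 A smaller formulation with extra variables

We now average solutions instead of inequalities. Let $P_H$ be the convex hull of the incidence vectors of feasible subsets of $H$.

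In this subsection and the next, a *type* is a vector $g\in\mathbf Z^k_+$ with sum $k$. There are fewer than $4^k$ types. A feasible $S\subseteq H$ and a monotone $w$ *have type $g$* if $w(S\cap H_i)\ge g_i/(2k)$ for all $i$. If $w(S)=1$ they have some type, because $\sum_i\lfloor2k\,w(S\cap H_i)\rfloor\ge k$.

Let $(S,w)$ and $(S',w')$ have type $g$. If $g_i>0$, both sets have one column in $H_i$. The earlier of the two has profit at least $g_i/(2k)$ under both $w$ and $w'$. Hence $w(S')+w'(S)\ge1/2$.

Lemma 2.2 now gives, for each type that occurs, a point $y^g\in P_H$ with $wy^g\ge1/4$ for all pairs $(S,w)$ of that type. After scaling,

$$\max_g\,wy^g\ge\alpha(w)/4\qquad\text{for every monotone }w.\tag{2}$$

Let $Q$ be the set of $x\in\mathbf R^H_+$ for which there are $\lambda_g\ge0$ with

$$\sum_g\lambda_g\le4,\qquad X_i(a)\le\sum_g\lambda_gY^g_i(a)\quad\text{for all }(i,a)\in H.\tag{3}$$

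**Lemma 2.4** *We have $P_H\subseteq Q$, and $wx\le4\alpha(w)$ for all $x\in Q$ and $w\ge0$.*

**Proof:** The monotone vector $w^*$ is a nonnegative combination of incidence vectors of prefixes. So for $x\in Q$,

$$wx\le w^*x\le\sum_g\lambda_g\,w^*y^g\le4\alpha(w).$$

By (2), some $g$ has $4w^*y^g\ge\alpha(w)$. Move the mass of $4y^g$ at each column $(i,a)$ to a column that attains the maximum in the definition of $w^*_{ia}$. No prefix sum increases, so the result lies in $Q$. Its profit under $w$ is $4w^*y^g$.

Thus $\max_Qwx\ge\max_{P_H}wx$ for every $w\ge0$. The polytope $Q$ is closed under decreasing coordinates in $\mathbf R^H_+$, so any nonnegative point outside it is separated from it by a nonnegative $w$. It follows that $P_H\subseteq Q$. ■

Adding (3) to the natural LP gives a relaxation of size $4^k+O(n^2)$. By Lemmas 2.1 and 2.4 its gap is at most $2+4=6$.

### 2.3 An algorithm

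The two formulations above come from an existence argument, but a direct algorithm is simple. Let $w_0$ be the largest head profit, which we may assume is positive. Since $w_0\le\alpha(w)\le kw_0$, one of the values $\tau=2^\ell w_0$ with $0\le\ell\le\log k$ satisfies $\tau\le\alpha(w)<2\tau$.

Try each of these values and each type $g$. In every chain with $g_i>0$, choose the last head column of profit at least $g_i\tau/(2k)$. Discard the trial if such a column is missing or the resulting set is infeasible.

For the right $\tau$, an optimal $S\subseteq H$ has $w(S\cap H_i)\ge g_i\tau/(2k)$ for some type $g$ and all $i$. In that trial each chosen column is no earlier than the column of $S$ in its chain. So the chosen set is feasible, and its profit is at least $\tau/2>\alpha(w)/4$.

We also solve the natural LP on the tail columns and apply Lemma 2.1. The best set found is a 6-approximation. This completes the proof of Theorem 1.1(a).

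## 3 General Demands

With unit demands, a later column of a chain is always at least as easy to pack as an earlier one. Demands that increase slightly along the chain remove this order.

### 3.1 Encoding a graph in the capacities

**Lemma 3.1** *Let $G$ be any graph on the columns of $A_{k,q}$ in which every chain is a clique. There are $d,b$ with $d_{\max}\le b_{\min}$ and $d_{\max}\le(1+\epsilon)d_{\min}$ for which the feasible sets are exactly the stable sets of $G$.*

**Proof:** Put $B=\lceil q/\epsilon\rceil$ and $d_{ia}=B+a$. Give the row $\langle i,a;j,a'\rangle$ the capacity

$$\begin{cases}2B&\text{if }a=0\text{ or }a'=0,\\ d_{ia}+d_{ja'}-1&\text{if }(i,a)\text{ and }(j,a')\text{ are adjacent},\\ d_{ia}+d_{ja'}&\text{otherwise.}\end{cases}$$

Then $d_{\max}=B+q\le2B=b_{\min}$, and $d_{\max}\le(1+\epsilon)B$.

The rows of the first kind say exactly that at most one column is chosen from each chain. For such a set, the load of any other row $\langle i,a;j,a'\rangle$ is an integer at most $d_{ia}+d_{ja'}$. Equality holds exactly when both $(i,a)$ and $(j,a')$ are chosen. So this row is violated exactly when those two columns are chosen and adjacent. ■

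We use the conflict graph of Feige et al. [8], applied to a few large random groups of constraints as in Chalermsook et al. [4]. Conflict graphs were used for LP lower bounds by Bazzi et al. [2].

**Lemma 3.2** *Let $\Phi$ be a list of constraints on $m$ Boolean variables such that every assignment violates at least an $\eta$ fraction of them. Let $r$ be a positive integer, $t=\lceil2m/(\eta r)\rceil$ and $k\le2^{m/r}$. Let each of $\psi_1,\dots,\psi_k$ be the conjunction of $t$ constraints, all drawn independently and uniformly from $\Phi$. With probability at least $1-(4/e^2)^m$, no assignment satisfies $r$ of the $\psi_i$.*

**Proof:** The union bound gives a failure probability of at most $2^mk^r(1-\eta)^{tr}\le4^me^{-2m}$. ■

Our constraints will involve at most three variables each. So the set $V_i\subseteq[m]$ of variables of $\psi_i$ has size at most $3t$. We regard $\psi_i$ as a $\{0,1\}$-valued function.

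Let $N$ satisfy $N^{3t}\le q$. Label $N^{|V_i|}$ columns of chain $i$ with the distinct maps $\phi:V_i\to[N]$. Join two columns if they lie in the same chain, or if they have labels that disagree on a common variable. Call this graph $G_N$.

For $y\in\{0,1\}^N$, define a $\{0,1\}$ profit vector $w^y$. The column of chain $i$ with label $\phi$ has profit $\psi_i(y\circ\phi)$, and unlabelled columns have profit 0.

The restrictions of a map $\pi:[m]\to[N]$ to $V_1,\dots,V_k$ form a stable set $S_\pi$, and

$$w^y(S_\pi)=\sum_{i=1}^k\psi_i(y\circ\pi).\tag{4}$$

Conversely, the labels in a stable set are consistent, so its labelled columns lie in some $S_\pi$. The largest profit of a stable set is therefore the maximum of (4) over $\pi$.

### 3.2 Relaxations of polynomial size

Expectations below are over a uniform point of $\{0,1\}^m$. A *pseudo-density of degree $\Delta$* is a function $D:\{0,1\}^m\to\mathbf R$ with $\mathbf E\,D=1$ and $\mathbf E[Dg^2]\ge0$ for every polynomial $g$ of degree at most $\Delta/2$. The *psd rank* of a matrix $M$ is the least $s$ such that $M_{uv}=\mathrm{Tr}(Y_uZ_v)$ for some $s\times s$ positive semidefinite matrices $Y_u,Z_v$. We use three known results.

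**Theorem 3.3 (Grigoriev [12], Schoenebeck [19])** *There is $\delta>0$ such that for all large $m$ there is a list of parity equations, each on three of $m$ variables, with the following properties. No assignment satisfies more than $2/3$ of them. Some pseudo-density $D$ of even degree $\Delta\in[\delta m,m]$ has $\mathbf E[De]=1$ for the indicator $e$ of every equation.*

We may assume that $\|D\|_\infty\le2^m$. To see this, delete the Fourier coefficients of $D$ of degree above $\Delta$, which preserves the stated properties. For a character $\chi$ of degree at most $\Delta$, write $\chi=\chi'\chi''$ with both factors of degree at most $\Delta/2$. Then $1\pm\chi=(\chi'\pm\chi'')^2/2$, so $|\mathbf E[D\chi]|\le1$.

**Theorem 3.4 (Lee, Raghavendra and Steurer [16, Theorem 3.8])** *Let $f:\{0,1\}^m\to[0,1]$ and $\xi\in(0,1]$. Let $D$ be a pseudo-density of degree $\Delta$ with $\mathbf E[Df]<-\xi$. For $N\ge2m$, consider the matrix with entries $f(y\circ\pi)$, indexed by increasing maps $\pi:[m]\to[N]$ and by $y\in\{0,1\}^N$. Its psd rank is at least*

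$$\left(\frac{c_0\,\xi N}{\Delta m^2\|D\|_\infty\log N}\right)^{\Delta/4}\left(\frac{\xi}{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbf E f},$$

*where $c_0>0$ is an absolute constant.*

**Lemma 3.5 ([9, 11])** *Let $Q$ be a relaxation of size $s$. If the inequalities $w^ux\le\beta_u$ hold on $Q$ and the points $z^v$ lie in $Q$, then the matrix $(\beta_u-w^uz^v)$ has psd rank at most $s+1$.*

**Proof:** Pass to the smallest face of the cone that contains the section. This face is again a semidefinite cone, and the section meets its relative interior. By semidefinite duality, the slack of inequality $u$ equals $\mathrm{Tr}(Y_uZ)+\mu_u$ at every point $Z$ of the section, for some $Y_u\succeq0$ and $\mu_u\ge0$. Let $Z_v$ be a preimage of $z^v$. The matrices $\mathrm{diag}(Y_u,\mu_u)$ and $\mathrm{diag}(Z_v,1)$ give the factorization. ■

**Proof of Theorem 1.1(b):** Put $r=\lceil320(2C+1)/\delta\rceil$ and $c=1/(4r)$. Every gap is at least 1, so we may assume that $k\ge4r$. Set

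$$m=\left\lfloor\sqrt{r\log q/63}\right\rfloor,\qquad t=\lceil6m/r\rceil,\qquad N=8^m.$$

For $q$ large in terms of $r$, we have $t\le7m/r$ and

$$N^{3t}\le2^{63m^2/r}\le q,\qquad k\le\log q\le64m^2/r\le2^{m/r},\qquad 3t\le\delta m/2.$$

Apply Lemma 3.2 with $\eta=1/3$ to the equations of Theorem 3.3. Fix $\psi_1,\dots,\psi_k$ such that every assignment satisfies fewer than $r$ of them. Let $d,b$ be given by Lemma 3.1 for the graph $G_N$. By (4), the integer optimum is less than $r$ for every profit vector $w^y$.

Define
$$f=\frac12-\frac1k\sum_{i=1}^k\psi_i .$$
Since $k\ge4r$, this function takes values in $[1/4,1/2]$.

Let $e_1,\dots,e_t$ be the indicators of the equations in $\psi_i$. The function $\psi_i-1+\sum_j(1-e_j)$ is nonnegative and depends on at most $3t\le\Delta/2$ variables. On the cube it is therefore the square of a polynomial of degree at most $\Delta/2$. Hence $\mathbf E[D\psi_i]\ge1$ for all $i$, and $\mathbf E[Df]\le-1/2$.

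Apply Theorem 3.4 with $\xi=1/4$. As $N/\|D\|_\infty\ge4^m$, the first bracket is at least $2^m$ for large $m$. So the matrix $f(y\circ\pi)$ has psd rank at least

$$2^{\delta m^2/4}\cdot2^{-3(m+2)/2}\cdot\tfrac12\ \ge\ 2^{\delta m^2/5}\ \ge\ q^{\delta r/320}\ \ge\ q^{2C+1}.\tag{5}$$

Now suppose that a relaxation of size $s$ has gap less than $ck$ for all the profits $w^y$. Then $w^yx\le k/2$ holds on it for every $y$. By (4), the slack of this inequality at $S_\pi$ is $k\,f(y\circ\pi)$. Lemma 3.5 and (5) give $s+1\ge q^{2C+1}$. Since $n\le q^2$, we conclude that $s>n^C$. ■

The order $k$ is best possible for these matrices. On one chain the constraints have consecutive ones, so the natural unit demand LP has gap at most $k$. By the transfer theorem, the natural demand LP has gap at most $11.542\,k$. For the demands constructed above, no polynomial-size relaxation improves on the natural one by more than a constant factor.

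### 3.3 Polynomial time algorithms

*Randomized Gap-ETH* [7, 17] asserts the following for some $\eta,\gamma>0$. Consider 3-CNF formulas with $m$ variables and $O(m)$ clauses. No bounded-error algorithm running in time $O(2^{\gamma m})$ distinguishes satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

**Proof of Theorem 1.1(c):** Suppose that an algorithm estimates the optimum within a factor $o(k)$ in time $n^C$. Let $r$ be a large constant. Given a formula, put $t=\lceil2m/(\eta r)\rceil$, $q=8^t$ and $k=k(q)$. Then $k\le3t\le2^{m/r}$ for large $m$.

Sample $\psi_1,\dots,\psi_k$ as in Lemma 3.2. Encode $G_2$ by Lemma 3.1, and use the profits $w^y$ with $y=(0,1)$. As $\pi$ varies, $y\circ\pi$ runs over all assignments.

By (4), the optimum is $k$ if the formula is satisfiable. In the other case it is less than $r$ with probability $1-o(1)$. For large $m$ the algorithm distinguishes the two cases. The total time is $2^{O(Cm/(\eta r))}$ times a polynomial in $m$. This is $O(2^{\gamma m})$ once $r$ is large enough, a contradiction. ■

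## 4 Commodities with Many Columns

We turn to the setting of [6, Section 4.3]. The columns are partitioned among *commodities*, each with one demand and one profit. A set of commodities is *routable* if one column can be chosen for each of them so that all capacities are respected. The goal is a routable set of maximum profit, and a relaxation must contain the incidence vectors of the routable sets.

As in path formulations, our matrix has exponentially many columns and is given implicitly. In this section $n$ is the number of commodities, and the input consists of $n,b,d,w$.

The matrix $A'_n$ has rows $(i,t)$ for $i,t\in[n]$. The rows $(i,1),\dots,(i,n)$ form *block $i$*. A column of commodity $j$ contains all of block $j$. From every other block $i$ it contains one row $(i,t_i)$ with $t_i\le j$. There is a column for every such choice.

**Theorem 4.1** *For unit demands on $A'_n$ and every integer $b\ge0$, there is an LP relaxation of size $O(n^3)$ with gap at most $1+\log n$. There is also a polynomial time algorithm with this ratio. For every $\epsilon\in(0,1)$, the demand problem is NP-hard to approximate within $n^{1-\epsilon}$, even with unit profits and $d_{\max}\le\min\{b_{\min},(1+\epsilon)d_{\min}\}$.*

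**Proof:** We begin with unit demands. Put $\beta_i(p)=\sum_{t\le p}b_{(i,t)}$. Call $i$ *available* if all rows of block $i$ have positive capacity.

The choices in different blocks are independent, and within a block the allowed sets of rows are nested. By Hall's theorem, $S$ is routable if and only if its members are available and, for all $i$ and $p$,

$$|(S\setminus\{i\})\cap[p]|\ \le\ \begin{cases}\beta_i(p)-p&\text{if }i\in S,\\ \beta_i(p)&\text{if }i\notin S.\end{cases}\tag{6}$$

Call $(p,h)\in[n]^2$ *admissible* if $\beta_i(p)\ge h$ for every $i$. For such a pair, let $E_{p,h}$ consist of the available $j\ge p$ with $\beta_j(p)-p\ge h-1$. Call a subset of $E_{p,h}$ of size at most $h$ *simple*.

Every simple set is routable. The right side of (6) is nonnegative and non-decreasing in the length of the prefix. Prefixes shorter than $p$ contain no member of the set. For the others, the definitions give the required bound.

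Conversely, let $S$ be routable and let $p$ be its $h$th smallest member. By (6), the pair $(p,h)$ is admissible and every member $j\ge p$ of $S$ lies in $E_{p,h}$. So the members of ranks $h,\dots,2h-1$ form a simple set. Taking $h=1,2,4,\dots$ partitions $S$ into at most $1+\log n$ simple sets.

We can therefore use the following disjunctive formulation (cf. [1]), with one nonnegative vector $z^{p,h}$ supported on $E_{p,h}$ for each admissible pair:

$$z=\sum_{p,h}z^{p,h},\qquad z^{p,h}_j\le\lambda_{p,h},\qquad\sum_jz^{p,h}_j\le h\lambda_{p,h},\qquad\sum_{p,h}\lambda_{p,h}\le1+\log n,\qquad\lambda\ge0.$$

It contains every routable set. Its value is at most $1+\log n$ times the profit of the best simple set. That set is found by taking up to $h$ of the most profitable members of each $E_{p,h}$.

For the demand problem, let $G$ be any graph on $[n]$. Put $d_j=\lceil n/\epsilon\rceil+j$. Give row $(i,t)$ the capacity $d_i+d_t-1$ if $it$ is an edge, and $d_i+d_t$ otherwise. The conditions on $d_{\max}$ hold.

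A stable set is routable: let each of its members $j$ use row $(i,j)$ in every block $i\ne j$. On the other hand, suppose that adjacent $i$ and $j$ are both routed. They share a row $(i,t)$ with $t\le j$. Its capacity is less than $d_i+d_j$, both when $t=j$ and when $t<j$.

So the routable sets are exactly the stable sets of $G$. The stability number is NP-hard to approximate within $n^{1-\epsilon}$ [21]. ■

## 5 The Constants for the Natural LP

### 5.1 The transfer theorem

We first determine the best constant when the demands are close together.

**Theorem 5.1** *Let $1\le\rho\le2$. For demands with $d_{\max}\le\rho\,d_{\min}$, the best constant in the transfer theorem is $2+2\ln\rho$. The lower bound holds for totally unimodular matrices and unit profits.*

**Proof:** Let $x$ be feasible for the natural demand LP, and let OPT be the integer optimum. For $t\in[d_{\min},d_{\max}]$, put $F(t)=\sum_{j:d_j\le t}w_jd_jx_j$.

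On the columns with $d_j\le t$, the values $d_jx_j/(2t)$ are feasible for unit demands and capacities $\lfloor b_i/t\rfloor\ge b_i/(2t)$. Integral solutions of that problem, restricted to these columns, are feasible for the demand problem. Since $W$ is closed, $F(t)\le2t\,\Gamma\cdot\mathrm{OPT}$. Hence

$$wx=\frac{F(d_{\max})}{d_{\max}}+\int_{d_{\min}}^{d_{\max}}\frac{F(t)}{t^2}\,dt\ \le\ (2+2\ln\rho)\,\Gamma\cdot\mathrm{OPT}.$$

For the lower bound, take integers $U\ge2$ and $U/2<h\le U$, and define an instance $I_h$. Its columns are $\pm1,\dots,\pm(U-1)$, in their natural order. Column $j$ has demand $\max\{h,|j|+1\}\le U$. Every interval $J$ of columns is a row, with capacity $\max\{U,|J|\}$. This matrix is totally unimodular.

The interval from $j$ to $j'$ has at most $|j|+|j'|<d_j+d_{j'}$ columns, and also $U<d_j+d_{j'}$. So no two columns can be chosen together. On the other hand, $x_j=1/d_j$ is feasible, and its value is

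$$\mu(h)=\frac{2(h-1)}h+\sum_{t=h+1}^U\frac2t=2+2\ln\frac Uh+O(1/U).$$

Take $h=\min\{U,\lfloor U/\rho\rfloor+1\}$ and let $U$ grow. ■

The transfer theorem allows any closed collection $W$. We use this freedom to go further.

**Theorem 5.2** *There are $\{0,1\}$ matrices and closed collections $W$ with unit demand gap exactly 1 whose demand problems have gap at least $4-o(1)$. Hence 11.542 cannot be replaced by any constant below 4.*

**Proof:** Take disjoint copies of $I_{h_1},\dots,I_{h_U}$, where $h_s=\max\{s,\lfloor U/2\rfloor+1\}$. Call their columns *large* and number them $1,\dots,n_0$. Put $\sigma=2^{-n_0-2}$, and give large column $f$ the profit $1+2^f\sigma$. The perturbations sum to less than $1/2$, and distinct sets of large columns differ in profit by at least $\sigma$.

Add $U/\sigma$ *small* columns, each with demand $\sigma$ and profit $\sigma$. For each large $f$, add a *cross row* of capacity $U+1$ that contains $f$ and all small columns. Scaling by $1/\sigma$ makes the data integral. Let $W$ consist of the vectors obtained from this profit vector by setting coordinates to zero.

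*The demand gap.* Set $x_f=1/d_f$ on large columns and 1 on small columns. This is feasible, and its profit is at least

$$U+\sum_{s=1}^U\mu(h_s)=U\left(3+2\int_0^1\ln\frac1{\max\{u,1/2\}}\,du+o(1)\right)=(4+o(1))U.$$

Consider an integral solution. Let $t$ be the largest demand among its large columns, or 0 if it has none. Only the copies with $s\le t$ can contribute, and each gives at most one column. A cross row limits the profit of the small columns to $U+1-t$. The total profit is therefore less than $U+2$.

*The unit demand gap.* Fix any integer $b\ge0$ and any member of $W$, and set the columns of zero profit to zero. The feasible values $x$ of the large columns form an integral polytope, since the cross rows only bound single large variables.

Given $x$, the largest possible total mass on small columns is

$$\zeta(x)=\min\Big\{T,\ \min_f\,(b_f-x_f)\Big\}.$$

Here $T$ counts the small columns of positive profit, and $b_f$ is the capacity of the cross row of $f$.

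Let $x^*$ be the most profitable vertex of the polytope. Write any $x$ as a convex combination of vertices, with weight $1-\lambda$ on $x^*$. The large columns earn at least $\sigma\lambda$ less at $x$ than at $x^*$. Also $\zeta(x)\le\zeta(x^*)+\lambda$, so the small columns earn at most $\sigma\lambda$ more. Thus $x^*$ is optimal. Since $\zeta(x^*)$ is an integer, the LP has an integral optimum. ■

### 5.2 Demand flow in a tree

Here the rows are the edges of a tree and the columns are paths in it.

**Theorem 5.3** *For demand flow in a tree with $d_{\max}\le b_{\min}$ and unit profits, the natural LP has gap at least $3+\frac32\ln2>4.03$.*

**Proof:** Let $U$ be a multiple of 4 and put $J=3U/4$. The tree consists of three legs of $J$ edges that meet at a centre. Number the edges of each leg $1,\dots,J$ from the leaf to the centre. Edge $j$ has capacity $\max\{U,2j\}$.

For each pair of legs and each $j\in[J]$, create a request that uses edges $j,\dots,J$ of both legs. Its demand is $d_j=\max\{U/2+1,\,2j-U/2\}\le U$.

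Any two requests, with indices $j\le j'$, share edge $j'$ of some leg. Since $d_j+d_{j'}>\max\{U,2j'\}$, the integer optimum is 1.

Give each request the value $1/d_j$. Edge $j$ then has load $2j$, so this solution is feasible. Its value is $3\sum_{j\le J}1/d_j$, which tends to $3(1+\frac12\ln2)$. ■

## 6 Conclusions

Several questions remain. The separations in Sections 3 and 4 depend on exact comparisons between demands and capacities, and the conflicts we encode disappear if the capacities grow slightly. We do not know whether a transfer theorem for strengthened relaxations holds when capacities may be exceeded by a constant factor. The matrices in those sections also do not come from path formulations of graphs, so such a theorem may still hold for particular classes of networks.

For the natural LP, we have not determined the best constant in the transfer theorem. Our lower bound of 4 uses a restricted collection of profits. When $W$ contains all nonnegative vectors, our lower bound is $2+2\ln2\approx3.386$. It would be interesting to know whether this is the exact worst-case gap for demand problems on totally unimodular matrices.
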